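# Competing with the best product-mixture importance sampler on totally positive targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimised adaptive importance samplers tune a proposal to reduce $\rho$, the second moment of the weights. Existing bounds show that the mean squared error (MSE) eventually has order $\rho^\star/N$, but they do not show that this regime can be reached at polynomial cost. In general it cannot, even when $\rho^\star\le 2$. We obtain polynomial guarantees for multivariate totally positive (MTP$_2$) targets with bounded interactions, which may be multimodal.

Let the target be strictly positive and MTP$_2$ on $\{1,\dots,m\}^d$, and available only through unnormalised evaluations. Let $M$ bound the change that the other coordinates can cause in any conditional log-odds. Suppose that some mixture of $k$ product distributions has $\rho\le\bar\rho$. Our sampler, which does not know this mixture and needs no warm start, attains MSE $\varepsilon$ for test functions bounded by one in time $\mathrm{poly}(d,m)\,(k\bar\rho/\varepsilon)^{O(1+M)}$. It also samples approximately from the target and estimates the normalising constant. For binary targets, $M$ can be replaced by $2\log d$. For $k=1$ and bounded $M$, we also compute, in time polynomial in $d$, $m$, $\bar\rho$ and $1/\varepsilon$, a product proposal that matches the optimal error bound up to $\varepsilon$. The main tool is a dimension-free inequality: for MTP$_2$ targets, the smallest reverse Kullback–Leibler divergence over product distributions is at most $15+12M$ times the smallest forward one.

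## 1 Introduction

Adaptive importance sampling (AIS) estimates expectations under a target $\pi$ by searching for a proposal with well-behaved weights. Product proposals (Lepage, 1978) and finite mixtures (Cappé et al., 2008) are standard choices. The cost of *using* a proposal is well understood: it is governed by a divergence between the target and the proposal (Agapiou et al., 2017; Chatterjee and Diaconis, 2018). Much less is known about the cost of *finding* one.

Ryu and Boyd (2014) observed that the second moment $\rho$ of the weights is convex on an exponential family. Akyildiz and Míguez (2021) used this to prove MSE bounds of the form $C/(\sqrt t N)+4\rho^\star/N$, where $t$ counts iterations, $N$ counts samples and $\rho^\star$ is the minimum of $\rho$. Akyildiz (2022) treated nonconvex families by Langevin dynamics. The constants in these results depend on moments of the weights far from the optimum, and these moments can be exponential in the dimension. This leaves a basic question. If an efficient importance sampler exists, can an algorithm that starts with no information do comparably well?

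Some structure is needed, because the mass of a target can be hidden from any subexponential number of evaluations (Theorem 4). We consider total positivity (Karlin and Rinott, 1980), also called log-supermodularity. It holds for ferromagnetic spin systems, and for posteriors built from an attractive Markov random field prior and conditionally independent observations. In contrast to the log-concave case, no polynomial-time sampler is known for this class:

- The ferromagnetic Ising model is tractable when its fields have a common sign (Jerrum and Sinclair, 1993). With mixed signs it is as hard as #BIS, the problem of counting independent sets in bipartite graphs (Goldberg and Jerrum, 2007).
- The recent scheme of Liu and Yin (2026) for #BIS and other log-supermodular sums takes time $\exp(\widetilde O(d^{1/3}))$.
- Koehler, Lee and Risteski (2022) sample Ising models with an explicit, approximately low-rank interaction matrix.
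- Closest to our question, Djolonga and Krause (2015) find the product distribution that minimises the *largest* weight of a binary MTP$_2$ target. However, the largest weight is exponential even for the high-temperature Curie–Weiss model, where $\rho^\star$ is bounded.

In this work we answer the question positively for MTP$_2$ targets with bounded interactions, with all mixtures of $k$ products as competitors. Our sampler has cost polynomial in the dimension, in $k$, and in the sample size required by the best competitor (Theorem 2). For a single product we also compute a nearly optimal proposal (Theorem 3).

The new ingredient is Theorem 1. Importance sampling needs a proposal that *covers* the target. The objective that can be optimised globally for MTP$_2$ targets is the mean-field objective (see Bach, 2019), which measures closeness in the opposite direction. We show that the first kind of closeness implies the second. Earlier mean-field bounds use the gradient complexity of the potential or a norm of the interaction matrix (Eldan, 2018; Jain, Koehler and Risteski, 2019). Ours uses only the existence of a good proposal. When the weights are uniformly bounded, a related estimate follows from the concentration of nonnegative submodular functions (Vondrák, 2010).

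Our proof takes the median of three coupled copies. It builds on the coupling of Marton (1996) and on the sorting of copies used, for example, by Ruozzi (2012). Refining crude estimates along a tree of partial assignments goes back to Sinclair and Jerrum (1989); see Rohatgi et al. (2025) for average-case versions. Guiding particles with variational approximations was proposed by Lindsten, Helske and Vihola (2018).

Section 2 gives the background and Section 3 the algorithms. Section 4 states the results and Section 5 concludes. Proofs are in the Appendix.

### Notation

We write $[m]=\{1,\dots,m\}$ and $\mathsf X=[m]^d$, with $m\ge2$. The target is $\pi=\Pi/Z$, where $\Pi:\mathsf X\to(0,\infty)$, and $F=\log\Pi$. Expectations are written $(\varphi,\pi)$. The symbols $\vee$ and $\wedge$ denote coordinatewise maximum and minimum, $d_H$ is the Hamming distance, $H$ is entropy and $\mathrm{KL}$ is the Kullback–Leibler divergence. The set of mixtures of at most $k$ product distributions is $\mathcal Q_k$. Running times count evaluations of $\Pi$, random draws and real arithmetic operations, including $\log$ and $\exp$.

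## 2 Background

### 2.1 Importance sampling

For a proposal $Q$, let $\rho(Q)=\sum_x\pi(x)^2/Q(x)$. The self-normalised estimator based on $N$ draws from $Q$ has MSE at most $4\|\varphi\|_\infty^2\rho(Q)/N$ (Agapiou et al., 2017). We use a weaker notion of a usable proposal.

**Assumption 1.** For some $k\ge1$, $R\ge1$ and $\varepsilon\in(0,1)$, there is $Q\in\mathcal Q_k$ such that $\pi\{x:\pi(x)>R\,Q(x)\}\le\varepsilon$.

**Remark 1.** By Markov's inequality, the assumption holds with $R=\rho(Q)/\varepsilon$. It is also necessary for importance sampling to work. Suppose that $N_0$ draws from $Q$ estimate every probability with mean absolute error at most $\varepsilon/2$. The set $\{\pi>2N_0Q\}$ receives no draw with probability at least $1/2$, so its $\pi$-mass is at most $\varepsilon$. Hence the assumption holds with $R=2N_0$. $\square$

### 2.2 Totally positive targets

**Assumption 2.** The target is MTP$_2$, that is, $F$ is supermodular:
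$$F(x\vee y)+F(x\wedge y)\ge F(x)+F(y)\qquad\text{for all }x,y\in\mathsf X.$$

The *interaction strength* is
$$M=\max_{i,a,b,x,y}\big|F(a,x_{-i})-F(b,x_{-i})-F(a,y_{-i})+F(b,y_{-i})\big|,$$
where $(a,x_{-i})$ is $x$ with coordinate $i$ set to $a$. Under Assumption 2 the maximum is attained at $a=m$, $b=1$, $x=(m,\dots,m)$ and $y=\mathbf 1=(1,\dots,1)$. It can therefore be computed with $4d$ evaluations.

Single-site factors, such as fields or independent likelihood terms, do not affect $M$. For the Ising model on $\{0,1\}^d$ with couplings $J_{ij}\ge0$, we have $M=\max_i\sum_jJ_{ij}$. With $f_i(a)=F(a,\mathbf 1_{-i})$ we can write
$$F(x)=\sum_if_i(x_i)+V(x),\qquad |V(x)-V(y)|\le M\,d_H(x,y),\tag{1}$$
where $V$ is supermodular. We set
$$\bar M=\min\{M,2\log d\}\ \text{ if } m=2,\qquad \bar M=M\ \text{ if } m>2 .$$

We rely on the following classical result.

**Lemma 1** (Schrijver, 2000). *A supermodular function on the lattice of down-sets of a given finite partially ordered set can be maximised with a number of evaluations and arithmetic operations polynomial in the size of that set.*

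### 2.3 The mean-field bound

For a distribution $\mu$, let
$$\mathcal L(\mu)=(F,\mu)+H(\mu)=\log Z-\mathrm{KL}(\mu\|\pi).$$
The maximum of $\mathcal L$ over product distributions is $\log Z-\Delta(\pi)$, where
$$\Delta(\pi)=\min_{q\in\mathcal Q_1}\mathrm{KL}(q\|\pi)$$
is the *mean-field gap*.

## 3 Algorithms

### 3.1 Global optimisation of the mean-field bound

Fix an integer $n$. Let $\mathcal C$ be the lattice of integer arrays $c$ with
$$n=c_{i,0}\ge c_{i,1}\ge\dots\ge c_{i,m}=0\qquad\text{for each } i.$$
Each $c$ defines a product distribution $q_c$ with marginals $q_{c,i}(a)=(c_{i,a-1}-c_{i,a})/n$. If $u$ is uniform on $[n]^d$, then the point $x(c,u)$ with coordinates
$$x_i(c,u)=1+\#\{a\in[m-1]:c_{i,a}\ge u_i\}$$
has law $q_c$.

> **Algorithm 1** (mean-field bound, with failure probability $\xi$)
>
> 1. If $\bar M<M$, replace $F$ by $\tilde F(x)=\max_y\{F(y)-d_H(x,y)\log d\}$.
> 2. Decompose $F$ as in (1). Set $n=\lceil16(1+\bar M)d^2m^2\rceil$ and $s=\lceil d^2(1+\bar M)^2(dm\log(n+1)+\log(2/\xi))\rceil$.
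> 3. Draw $u^1,\dots,u^s$ independently and uniformly from $[n]^d$.
> 4. Using Lemma 1, maximise over $c\in\mathcal C$ the function
> $$\hat{\mathcal L}(c)=\frac1s\sum_{j=1}^sV(x(c,u^j))+\sum_i(f_i,q_{c,i})+H(q_c).$$
> 5. Return $B=\exp(\max_c\hat{\mathcal L}(c)-1)$.

### 3.2 A sequentially optimised sampler

A *prefix* is an assignment $\sigma\in[m]^i$ of the first $i$ coordinates. We write $[\sigma]$ for the set of its extensions and $Z(\sigma)=\sum_{x\in[\sigma]}\Pi(x)$. The function $\Pi(\sigma,\cdot)$ is MTP$_2$ with interaction strength at most $M$.

For $i<d$, let $B(\sigma)$ be the output of Algorithm 1 on $\Pi(\sigma,\cdot)$. We use $\xi=1/(N^2md)$ and keep the original $d$ and $\bar M$ in all parameters. Each $B(\sigma)$ is computed when first needed, with fresh randomness, and then stored. For complete assignments we set $B(x)=\Pi(x)$.

> **Algorithm 2** (sequentially optimised importance sampler)
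>
> 1. Start with $N$ empty prefixes $\sigma^{(l)}$, each with weight $W^{(l)}=1/N$.
> 2. For $i=1,\dots,d$:
>    - give each candidate $\sigma^{(l)}a$, for $l\in[N]$ and $a\in[m]$, the score $W^{(l)}B(\sigma^{(l)}a)$, and let $S_i$ be the total score;
>    - draw $N$ candidates independently, with probabilities proportional to their scores;
>    - give each selected prefix $\sigma$ the weight $S_i/(NB(\sigma))$.
> 3. Denote the final particles by $x^{(l)}$. Report $\pi^N=\frac1N\sum_l\delta_{x^{(l)}}$ and $\hat Z=S_d$.

The only tuning parameter is $N$. In particular, the algorithm does not use $Q$, $k$, $R$ or $\varepsilon$.

### 3.3 Fitting a product proposal

Let $\rho^\star=\min_{q\in\mathcal Q_1}\rho(q)$, and suppose that a bound $\bar\rho\ge\rho^\star$ is given. Consider the exponential family $q_\theta(x)\propto\exp\sum_i\theta_{i,x_i}$ on $\Theta=[-D,0]^{dm}$, where $D=\log(dm/\varepsilon)$. With $A=\bar\rho/\varepsilon^2$, define
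$$\ell(\theta,x)=h_A\Big(\log\frac{\Pi(x)}{\hat Z\,q_\theta(x)}\Big),\qquad h_A(v)=\begin{cases}e^v,&v\le\log A,\\ A(1+v-\log A),&v>\log A.\end{cases}\tag{2}$$
The expectation of $\ell$ under $\pi$ is a convex version of $\rho(q_\theta)$ with bounded gradients.

We obtain $\hat Z$ from one run of Algorithm 2. We then apply projected stochastic gradient descent (SGD) to $\ell$, taking each sample $x$ from an independent run of Algorithm 2. The output is the averaged iterate $\bar\theta$.

## 4 Analysis

### 4.1 Good proposals force a small mean-field gap

A distribution at bounded divergence from a product can be at Hamming transport distance of order $\sqrt d$ from it. The next lemma shows that the median of three suitably coupled copies is at bounded distance.

**Lemma 2.** *Let $q\in\mathcal Q_1$ and $\kappa=\mathrm{KL}(\nu\|q)<\infty$. There is a coupling of $X\sim q$ and $Y^1,Y^2,Y^3\sim\nu$ with the following property. If $Y^{(1)}\le Y^{(2)}\le Y^{(3)}$ are the coordinatewise order statistics and $\nu^{(l)}$ is the law of $Y^{(l)}$, then*
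$$\mathbb E\,d_H(X,Y^{(2)})\le6\kappa,\qquad\sum_{l=1}^3\mathrm{KL}(\nu^{(l)}\|q)\le18\kappa.$$

*Proof.* See Appendix A.1. $\square$

Sorting cannot decrease the sum of a supermodular function over the three copies. This leads to our structural result.

**Theorem 1.** *Let Assumption 2 hold. For every distribution $\nu$ and every $q\in\mathcal Q_1$,*
$$\Delta(\pi)\le3\,\mathrm{KL}(\nu\|\pi)+(15+12M)\,\mathrm{KL}(\nu\|q).\tag{3}$$
*In particular,*
$$\min_{q\in\mathcal Q_1}\mathrm{KL}(q\|\pi)\le(15+12M)\min_{q\in\mathcal Q_1}\mathrm{KL}(\pi\|q)\le(15+12M)\log\rho^\star .$$

*Proof.* See Appendix A.2. $\square$

The freedom to choose $\nu$ lets us treat mixtures, since $\nu$ can be the part of $\pi$ covered by one component.

**Remark 2.** The linear dependence on $M$ is necessary. On $\{0,1\}^2$ take $\Pi(x)=p^{x_1+1-x_2}e^{-Mx_1(1-x_2)}$. Its forward divergence from the product obtained at $M=0$ is at most $p^2$. An expansion as $p\to0$ gives $\Delta(\pi)=(M-1+e^{-M})p^2+O(p^3)$. $\square$

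### 4.2 Error bounds without a warm start

**Lemma 3.** *Under Assumption 2, Algorithm 1 runs in time $\mathrm{poly}(d,m,\bar M,\log(1/\xi))$. With probability at least $1-\xi$, its output satisfies*
$$0\le\log(Z/B)\le7+3\,\mathrm{KL}(\nu\|\pi)+(15+12\bar M)\,\mathrm{KL}(\nu\|q)\tag{4}$$
*for all $\nu$ and all $q\in\mathcal Q_1$. The same holds for each function $\Pi(\sigma,\cdot)$ in place of $\Pi$.*

*Proof.* See Appendix A.3. $\square$

We can now state the main result.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and set*
$$K=e^7(kR/\varepsilon)^{18+12\bar M},\qquad\mathcal E=\frac{12\,dK}{\varepsilon N}+52\,\varepsilon .$$
*Algorithm 2 runs in time $N\cdot\mathrm{poly}(d,m,\bar M,\log N)$. For every $\varphi:\mathsf X\to\mathbb R$,*
$$\mathbb E\big[((\varphi,\pi^N)-(\varphi,\pi))^2\big]\le\|\varphi\|_\infty^2\,\mathcal E,\qquad\mathbb E\big[\min\{1,(\hat Z/Z-1)^2\}\big]\le\mathcal E .$$
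*Moreover, the law of $x^{(1)}$ is within total variation distance $\frac12\sqrt{\mathcal E}$ of $\pi$.*

*Proof.* See Appendix A.4. $\square$

**Corollary 1.** *Let Assumption 2 hold, let $\rho(Q)\le\bar\rho$ for some $Q\in\mathcal Q_k$, and let $\varepsilon\in(0,1/2]$. If*
$$N=\big\lceil e^7d\,\varepsilon^{-2}(k\bar\rho/\varepsilon^2)^{18+12\bar M}\big\rceil,$$
*then the bounds of Theorem 2 hold with $\mathcal E\le64\varepsilon$. The total cost is $\mathrm{poly}(d,m)\,(k\bar\rho/\varepsilon)^{O(1+\bar M)}$.*

*Proof.* Take $R=\bar\rho/\varepsilon$ in Theorem 2. $\square$

For bounded $M$, this is a fully polynomial scheme whenever $k$ and $\bar\rho$ are polynomial in $d$. For binary targets with unrestricted $M$, the cost is $d^{O(\log(k\bar\rho/\varepsilon))}$ when $d\ge2$, which is polynomial for fixed $k$, $\bar\rho$ and $\varepsilon$.

**Remark 3.** The hypotheses allow metastability. On $\{0,1\}^d$ let $\Pi=\max\{P_1,P_2\}$, where $P_1=e^{-2(|x|-d/4)}$, $P_2=e^{4(|x|-d/4)}$ and $|x|=\sum_ix_i$. Here $F$ is convex in $|x|$, hence supermodular, and $M\le6$. The proposal proportional to $P_2$ gives
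$$\rho^\star\le1+\frac{\sum_xP_1^2/P_2}{\sum_xP_2}\le1+(2/e)^d .$$
While $|x|\le d/4-1$, the Gibbs sampler behaves as if the coordinates were independent with mean $1/(1+e^2)<1/8$. Started at zero, it needs exponential time to leave that region. $\square$

**Remark 4.** Corollary 1 extends to MTP$_2$ densities on $[0,1]^d$ whose logarithm is $G$-Lipschitz in the $\ell_1$ norm. Replace $\Pi$ by its values at the cell centres of a grid with $m\ge dG/\varepsilon$ cells per axis. The density changes by a factor of at most $e^{\varepsilon}$, and $M$ does not increase. The cell probabilities of a mixture $Q$ of $k$ product densities belong to $\mathcal Q_k$. By Cauchy–Schwarz, their value of $\rho$ is at most $e^{2\varepsilon}\rho(Q)$. $\square$

### 4.3 Reaching the optimal product proposal

**Theorem 3.** *Let Assumption 2 hold, let $\bar\rho\ge\rho^\star$, and let $\varepsilon\in(0,1/2]$. With suitable accuracy parameters, the procedure of Section 3.3 runs in time $(dm\bar\rho/\varepsilon)^{O(1+\bar M)}$ and has the following guarantee. For every $N$ and $\varphi$, the self-normalised estimator based on $N$ fresh draws from $q_{\bar\theta}$ satisfies*
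$$\mathbb E\big[((\varphi,\pi^N_{\bar\theta})-(\varphi,\pi))^2\big]^{1/2}\le2\|\varphi\|_\infty\Big((1+\varepsilon)\sqrt{\rho^\star/N}+\varepsilon\Big).$$

*Proof.* See Appendix A.5. $\square$

Up to the terms in $\varepsilon$, this is the limit as $t\to\infty$ of the bounds of Akyildiz and Míguez (2021) for the product family. The adaptation cost involves neither the quality of an initial proposal nor any higher moment of the weights.

### 4.4 Total positivity cannot be dropped

**Theorem 4.** *For every $d\ge20$ there is a family of strictly positive targets on $\{0,1\}^d$, with $M\le5$ and $\rho^\star\le2$, such that the following holds. Any randomised algorithm that makes at most $e^{d/50}/8$ evaluations estimates $(x_1,\pi)$ with error greater than $1/3$, with probability at least $1/4$, on some member of the family.*

*Proof.* See Appendix A.6. $\square$

Thus convexity of $\rho$, bounded interactions and a small $\rho^\star$ do not together imply efficient adaptation.

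## 5 Conclusions

For totally positive targets with bounded interactions, the existence of an efficient importance sampler based on a mixture of products implies an efficient algorithm that only evaluates the target. The reason is that a covering proposal forces the mean-field bound to be accurate, and that bound can be optimised globally.

The results have three limitations. The exponents are large, so the guarantees concern complexity rather than practical performance. For $k>1$ we solve the integration and sampling problems but do not recover the optimal mixture. Finally, we do not obtain a polynomial-time sampler for all MTP$_2$ targets. It remains open whether the cost can be made polynomial in $d$ and $\bar\rho$ without a bound on $M$.

## A Appendix

### A.1 Proof of Lemma 2

Let $\Phi(r)=r\log r-r+1$, so that $\mathrm{KL}(\mu\|p)=\sum_ap(a)\Phi(\mu(a)/p(a))$. We use two elementary estimates. First,
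$$\tfrac12(1-r)^2\le\Phi(r)\le(1-r)^2\qquad(0\le r\le1).\tag{5}$$
Second, let $\psi(t)=\Phi(1+t)$ for $t\ge0$. This function is increasing and convex with $\psi(0)=0$, hence superadditive. Since $\psi'(0)=0$ and $\psi''$ is decreasing, $\psi(3t)\le9\psi(t)$. By convexity,
$$\psi(t_1+t_2+t_3)\le3\sum_j\psi(t_j).\tag{6}$$

*The coupling.* We generate the coordinates in order. At step $i$, condition on everything generated so far. Let $p_j$ be the conditional law of coordinate $i$ under $\nu$ given the prefix $Y^j_{<i}$. Almost surely $p_j\ll q_i$. Put
$$r_j=p_j/q_i,\qquad s_j=(1-r_j)_+,\qquad\kappa_i=\sum_{j=1}^3\mathrm{KL}(p_j\|q_i).$$
Draw $X_i\sim q_i$. Then, independently for each $j$, set $Y^j_i=X_i$ with probability $1-s_j(X_i)$. Otherwise draw $Y^j_i$ from the law proportional to $(p_j-q_i)_+$.

This is a maximal coupling of $q_i$ and $p_j$. Hence $X\sim q$ and $Y^j\sim\nu$, and the chain rule gives $\sum_i\mathbb E\kappa_i=3\kappa$. In the rest of the proof, $\mathbb P$ denotes conditional probability given the past.

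*Distance.* The median differs from $X_i$ only if at least two copies do. By (5),
$$\mathbb P(Y^{(2)}_i\ne X_i)\le(s_1s_2+s_1s_3+s_2s_3,\,q_i)\le\sum_j(s_j^2,q_i)\le2\kappa_i .$$
Taking expectations and summing over $i$ proves the first claim.

*Divergence.* Let $\mu_l$ be the conditional law of $Y^{(l)}_i$. It is supported where $q_i$ is positive. Fix $a$ with $q_i(a)>0$, and write $\mu_l(a)/q_i(a)=1+t_l-u_l$, where
$$t_l=\frac{\mathbb P(Y_i^{(l)}=a,\ X_i\ne a)}{q_i(a)},\qquad u_l=\frac{\mathbb P(Y_i^{(l)}\ne a,\ X_i=a)}{q_i(a)} .$$
Sorting preserves the number of copies equal to $a$. Therefore
$$\sum_lt_l=\sum_j(r_j(a)-1)_+,\qquad\sum_lu_l=\sum_js_j(a).$$
Considering the cases $t_l\ge u_l$ and $t_l<u_l$ shows that $\Phi(1+t_l-u_l)\le\psi(t_l)+u_l^2$. Superadditivity, (6) and (5) then give
$$\sum_l\Phi(1+t_l-u_l)\le3\sum_j\psi\big((r_j(a)-1)_+\big)+3\sum_js_j(a)^2\le6\sum_j\Phi(r_j(a)).$$
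Averaging over $a\sim q_i$ yields $\sum_l\mathrm{KL}(\mu_l\|q_i)\le6\kappa_i$.

The law of $Y_i^{(l)}$ given its own prefix is a conditional average of $\mu_l$. By the chain rule and the convexity of $\mathrm{KL}$,
$$\sum_l\mathrm{KL}(\nu^{(l)}\|q)\le6\sum_i\mathbb E\kappa_i=18\kappa .\qquad\square$$

### A.2 Proof of Theorem 1

We may assume $\kappa=\mathrm{KL}(\nu\|q)<\infty$ and use the coupling of Lemma 2. Three vectors can be sorted by three replacements of a pair $(y,y')$ with $(y\wedge y',y\vee y')$. No replacement decreases the sum of $\log\pi$, and none changes the sum of $\log q$. Hence
$$\sum_l\mathbb E\log\frac q\pi(Y^{(l)})\le3\Big(\log\frac q\pi,\nu\Big)=3\,\mathrm{KL}(\nu\|\pi)-3\kappa .$$
Adding the divergence bound of Lemma 2 gives
$$\mathrm{KL}(\nu^{(2)}\|\pi)\le\sum_l\mathrm{KL}(\nu^{(l)}\|\pi)\le3\,\mathrm{KL}(\nu\|\pi)+15\kappa .\tag{7}$$

Let $q'$ be the product of the marginals of $\nu^{(2)}$. The total variation distance between $q_i$ and $q_i'$ is at most $\mathbb P(X_i\ne Y^{(2)}_i)$. Couple $X'\sim q'$ to $X$ by independent maximal couplings of the coordinates. Then $\mathbb E\,d_H(X',Y^{(2)})\le12\kappa$.

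We compare $\mathcal L(q')$ with $\mathcal L(\nu^{(2)})$ using (1). The terms $f_i$ have equal expectations, the expectations of $V$ differ by at most $12M\kappa$, and $H(q')\ge H(\nu^{(2)})$. Thus
$$\mathrm{KL}(q'\|\pi)\le\mathrm{KL}(\nu^{(2)}\|\pi)+12M\kappa,$$
and (7) gives (3). For the last statement take $\nu=\pi$, and note that $\mathrm{KL}(\pi\|q)\le\log\rho(q)$ by Jensen's inequality. $\square$

### A.3 Proof of Lemma 3

The argument uses only that $d$ bounds the number of coordinates and $M$ bounds the interaction strength, so it also applies to $\Pi(\sigma,\cdot)$. Suppose first that $\bar M=M$.

*Supermodularity.* The set $\{a\in[m-1]:c_{i,a}\ge u_i\}$ is an initial segment. So $c\mapsto x(c,u)$ preserves $\vee$ and $\wedge$, and $V(x(c,u))$ is supermodular in $c$. The terms $(f_i,q_{c,i})$ are affine in $c$. The entropy is a sum of terms $\eta((c_{i,a-1}-c_{i,a})/n)$ with $\eta(p)=-p\log p$, and a concave function of a difference is supermodular.

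Identifying $c$ with $\{(i,a,j):a\in[m-1],\,1\le j\le c_{i,a}\}$ turns $\mathcal C$ into the lattice of down-sets of an explicit order on $d(m-1)n$ elements. Lemma 1 therefore applies.

*Discretisation.* Take an optimal product distribution. Round each marginal probability down to a multiple of $1/n$, and give the remaining mass of marginal $i$ to a maximiser of $f_i$. This does not decrease the expectation of $f_i$. It changes the expectation of $V$ by at most $Mdm/n$.

By concavity, $|\eta(p+t)-\eta(p)|\le\max\{\eta(t),\eta(1-t)\}\le\sqrt t$. So the entropy changes by at most $2dm/\sqrt n$. By the choice of $n$, the total loss is at most 1.

*Sampling error.* The range of $V$ has length at most $dM$, and $|\mathcal C|\le(n+1)^{dm}$. Hoeffding's inequality and a union bound give $\max_c|\hat{\mathcal L}(c)-\mathcal L(q_c)|\le1$ with probability at least $1-\xi$. On this event,
$$0\le\log(Z/B)\le\Delta(\pi)+3,\tag{8}$$
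and Theorem 1 gives (4).

*The case $\bar M<M$.* Now $m=2$ and $\bar M=2\log d$. The function $F(y)-d_H(x,y)\log d$ is jointly supermodular in $(x,y)$, so $\tilde F$ can be evaluated by Lemma 1. It is also supermodular: if $y,y'$ are maximisers for $x,x'$, use $y\vee y'$ and $y\wedge y'$ for $x\vee x'$ and $x\wedge x'$. Since $\tilde F$ is $(\log d)$-Lipschitz, its interaction strength is at most $\bar M$.

Let $\tilde Z$ and $\tilde\pi$ be the corresponding constant and distribution. Then
$$Z\le\tilde Z\le(1+1/d)^dZ\le eZ,\qquad\text{so}\qquad\tilde\pi\ge\pi/e .$$
Applied to $\tilde F$, (8) gives only $B\le eZ$. In this case, therefore, we include in step 5 of Algorithm 1 a further division by $e$. The resulting output satisfies $0\le\log(Z/B)\le\Delta(\tilde\pi)+4$. Theorem 1 for $\tilde\pi$ and the inequality $\mathrm{KL}(\nu\|\tilde\pi)\le\mathrm{KL}(\nu\|\pi)+1$ now give (4). $\square$

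### A.4 Proof of Theorem 2

Algorithm 1 is called at most $Nmd$ times, which gives the running time.

*Step 1: removing faulty bounds.* Imagine that all values $B(\sigma)$ are drawn independently in advance, and replace each value that violates (4) by $Z(\sigma)$. The modified run agrees with the actual run unless a faulty value is requested. This has probability at most $Nmd\,\xi=1/N$. In Steps 2 and 3 we consider the modified run and condition on all values $B(\sigma)$.

*Step 2: the bounds are accurate along most paths.* Let $q^1,\dots,q^k$ be the components of $Q$. Partition $\{\pi\le RQ\}$ into sets $E_1,\dots,E_k$ such that $\pi\le Rq^j$ on $E_j$. Call a prefix $\sigma$ *$j$-light* if
$$\pi(E_j\cap[\sigma])<\frac\varepsilon k\big(\pi([\sigma])+q^j([\sigma])\big).$$
The minimal $j$-light prefixes have disjoint sets of extensions. So the points of $E_j$ with a $j$-light prefix have total mass at most $2\varepsilon/k$. Delete these points from each $E_j$, and let $\mathsf G$ be the union of what remains. Then $\pi(\mathsf G^c)\le3\varepsilon$.

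Let $\sigma$ be a proper prefix of a point of $\mathsf G\cap E_j$. On the remaining coordinates, define:

- $\pi_\sigma$, the law $\pi$ conditioned on $[\sigma]$;
- $\nu$, the law $\pi$ conditioned on $E_j\cap[\sigma]$;
- $q$, the marginal of $q^j$, which is a product.

Since $\sigma$ is not $j$-light, we have pointwise
$$\nu\le\frac k\varepsilon\,\pi_\sigma,\qquad\nu\le\frac{R\,q^j([\sigma])}{\pi(E_j\cap[\sigma])}\,q\le\frac{kR}\varepsilon\,q .$$
Substituting the resulting divergence bounds into (4) yields
$$Z(\sigma)\le KB(\sigma)\quad\text{for every prefix $\sigma$ of a point of }\mathsf G.\tag{9}$$
For complete assignments, (9) is trivial.

*Step 3: a martingale bound.* For $g:\mathsf X\to\mathbb R$, put $Z_g(\sigma)=\sum_{x\in[\sigma]}g(x)\Pi(x)$. Using the particles after step $i$, define
$$T_i(g)=\sum_lW^{(l)}Z_g(\sigma^{(l)}).$$
Below, $\sum_\sigma$ runs over the candidates at step $i$ with multiplicity, and $W_\sigma$ is the weight of the parent of $\sigma$. The conditional mean of $T_i(g)$ is
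$$\sum_\sigma\frac{W_\sigma B(\sigma)}{S_i}\cdot\frac{S_iZ_g(\sigma)}{B(\sigma)}=T_{i-1}(g).$$
So $T_i(g)$ is a martingale, with $T_0(g)=Z\,(g,\pi)$ and $T_d(g)=\hat Z\,(g,\pi^N)$.

Suppose that $|g|\le1$ and that $g$ vanishes outside $\mathsf G$. Then (9) holds whenever $Z_g(\sigma)\ne0$. Also $S_i\le T_{i-1}(1)$, because $B(\sigma)\le Z(\sigma)$. The conditional variance of $T_i(g)$ is therefore at most
$$\frac{S_i}N\sum_\sigma W_\sigma\frac{Z_g(\sigma)^2}{B(\sigma)}\le\frac KN\,T_{i-1}(1)^2 .$$

Let $\tau$ be the first $i$ with $T_i(1)>Z/\varepsilon$. The maximal inequality for nonnegative martingales gives $\mathbb P(\tau<\infty)\le\varepsilon$. Write $e(g)=T_d(g)/Z-(g,\pi)$. Summing the variances of the martingale stopped at $\tau$, and using $\mathbb ET_{i-1}(1)=Z$, we obtain
$$\mathbb E\big[e(g)^2;\ \tau=\infty\big]\le\frac{dK}{\varepsilon N}.\tag{10}$$
If instead $|g|\le1$ and $g$ vanishes on $\mathsf G$, unbiasedness gives
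$$\mathbb E|e(g)|\le2\pi(\mathsf G^c)\le6\varepsilon .\tag{11}$$

*Step 4: conclusion.* Assume $\|\varphi\|_\infty=1$. We have
$$(\varphi,\pi^N)-(\varphi,\pi)=e(\varphi)-(\varphi,\pi^N)\,e(1),$$
and the left side is at most 2 in absolute value. Hence
$$|(\varphi,\pi^N)-(\varphi,\pi)|\le D_1+\min\{D_2,2\},\tag{12}$$
where $D_1=|e(\varphi1_{\mathsf G})|+|e(1_{\mathsf G})|$ and $D_2=|e(\varphi1_{\mathsf G^c})|+|e(1_{\mathsf G^c})|$. The squared error is thus at most $2D_1^2+4D_2$.

Apply (10) and (11), and bound the squared error by 4 on the two exceptional events. The MSE of the actual run is at most
$$\frac{8dK}{\varepsilon N}+48\varepsilon+4\varepsilon+\frac4N\le\mathcal E .$$
Similarly, $\min\{1,e(1)^2\}\le2e(1_{\mathsf G})^2+2|e(1_{\mathsf G^c})|$, which gives the bound $3dK/(\varepsilon N)+13\varepsilon\le\mathcal E$ for $\hat Z$.

Finally, the particles are exchangeable, so $|\mathbb E\varphi(x^{(1)})-(\varphi,\pi)|\le\sqrt{\mathcal E}$. This is the total variation bound. $\square$

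### A.5 Proof of Theorem 3

Put $\Lambda=2A(1+dD)$. By Corollary 1 with $k=1$, a run of Algorithm 2 of cost $(dm\bar\rho/\varepsilon)^{O(1+\bar M)}$ achieves both of the following:

- $|\hat Z/Z-1|\le\varepsilon$ with probability at least $1-\varepsilon/A$;
- the law $\hat\pi$ of $x^{(1)}$ is within total variation distance $\varepsilon/\Lambda$ of $\pi$.

Condition on a value of $\hat Z$ with $|\hat Z/Z-1|\le\varepsilon$.

*Optimisation.* The function $h_A$ is increasing, convex and $A$-Lipschitz, and $\min\{e^v,A\}\le h_A(v)\le e^v$. The map $\theta\mapsto-\log q_\theta(x)$ is convex, has gradient norm at most $\sqrt{2d}$, and is at most $2dD$ on $\Theta$. So $\ell(\cdot,x)$ in (2) is convex, is $A\sqrt{2d}$-Lipschitz, and takes values in $[0,\Lambda]$.

On a convex domain of diameter $D_0$, with stochastic gradients bounded by $G_0$, averaged projected SGD with $t$ steps of size $D_0/(G_0\sqrt t)$ has expected suboptimality at most $D_0G_0/\sqrt t$ (Nemirovski et al., 2009). Here $D_0=D\sqrt{dm}$ and $G_0=A\sqrt{2d}$. Thus $t=\lceil2d^2mD^2A^2/\varepsilon^2\rceil$ steps give suboptimality $\varepsilon$ for $(\ell(\theta,\cdot),\hat\pi)$. Writing $J(\theta)=(\ell(\theta,\cdot),\pi)$, we get
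$$\mathbb EJ(\bar\theta)\le\min_\Theta J+3\varepsilon .$$

Let $q^\star$ attain $\rho^\star$, and set $q_i'=(1-\varepsilon/d)q_i^\star+\varepsilon/(dm)$. The product $q'$ has a parameter in $\Theta$, and $\rho(q')\le\rho^\star/(1-\varepsilon)$. Hence $\min_\Theta J\le\rho^\star/(1-\varepsilon)^2$.

Define $w_\theta=\pi/q_\theta$ and $\rho_A(\theta)=(\min\{w_\theta,A\},\pi)$. When $\hat Z$ is accurate, $\rho_A\le(1+\varepsilon)J$. In all cases $\rho_A\le A$. Removing the conditioning gives, for an absolute constant $C$,
$$\mathbb E\rho_A(\bar\theta)\le(1+C\varepsilon)\rho^\star.\tag{13}$$

*Estimation.* Fix $\theta$ and assume $\|\varphi\|_\infty=1$. Inequality (12) also holds for the self-normalised estimator, with $\mathsf G=\{w_\theta\le A\}$ and
$$e(g)=\frac1N\sum_lw_\theta(x^{(l)})g(x^{(l)})-(g,\pi).$$
By independence, $\mathbb ED_1^2\le4\rho_A(\theta)/N$. Also $\mathbb E\min\{D_2,2\}^2\le2\mathbb ED_2\le8\pi(\mathsf G^c)\le8\rho_A(\theta)/A$. The MSE is therefore at most
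$$4\rho_A(\theta)\big(N^{-1/2}+(2/A)^{1/2}\big)^2 .$$
Average over $\bar\theta$, and use (13) together with $\rho^\star/A\le\varepsilon^2$. Running the procedure with $\varepsilon$ divided by a large absolute constant gives the stated bound. $\square$

### A.6 Proof of Theorem 4

Let $v(t)=t-\min\{(t-2d/5)_+,\,d/5\}$. For $z\in\{0,1\}^d$ define
$$\Pi_z(x)=\exp\big(-5\,v(d_H(x,z))\big).$$
Since $v$ is nondecreasing and 1-Lipschitz, $M\le5$.

Let $q_z=e^{-5d_H(\cdot,z)}/Z_0$ be the corresponding product distribution. Then $Z\ge Z_0\ge1$. For $t\le2d/5$ we have $v(t)=t$, and for larger $t$ we have $2v(t)-t\ge d/5$. Consequently,
$$\rho(q_z)\le\frac1{Z_0}\sum_xe^{-5(2v(d_H(x,z))-d_H(x,z))}\le1+(2/e)^d .$$
For $d\ge20$, the total variation distance between $\pi_z$ and $q_z$ is at most $\frac12\sqrt{\rho(q_z)-1}<0.03$. Hence $|(x_1,\pi_z)-z_1|<0.04$.

Choose $z$ uniformly at random, and run the algorithm against the constant oracle $e^{-2d}$. Its queries and its output are then independent of $z$. By Hoeffding's inequality, each query satisfies $|d_H(x,z)-d/2|\le d/10$ except with probability $2e^{-d/50}$. At such points $\Pi_z(x)=e^{-2d}$. So this run coincides with the run against $\Pi_z$ with probability at least $3/4$.

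With probability at least $1/2$, the output of the constant-oracle run is at distance at least $1/2$ from $z_1$. The actual error therefore exceeds $1/3$ with probability at least $1/4$. This holds on average over $z$, and hence for some $z$. $\square$
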